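\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^{n}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\MAD}{\mathrm{MAD}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{\bf A complexity threshold at depth one half for exactly computing projection depth contours and median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12cm}
\small \textbf{Abstract}.
The published exact algorithms for projection depth with (Med, MAD) start from one list of direction vectors that serves all points and all depth levels. We show that the cost of exact computation depends on the level $\alpha$, and that it changes at $\alpha=1/2$. Up to factors polynomial in $\log n$ and the word length, the following holds for $n$ arbitrary bivariate observations. If $\alpha\ge 1/2$, the $\alpha$-contour has at most $n^{3/2}$ edges and can be computed in time $n^{3/2}$. The projection median can be computed in time $n^{4/3}$ whenever its depth is at least $1/2$. For every $\alpha<1/2$, the contour can have $\Omega(n^{2})$ edges, quadratic time suffices, and computing a depth or a median at that level is 3SUM-hard. In any fixed dimension $p$, and for odd $n$, a median of depth at least $1/2$ can be computed in time $n^{p-\eps_p}$ with $\eps_p>0$.
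\end{minipage}
\end{center}

\section{Introduction}

A depth function ranks multivariate observations from the center of the data cloud outward \citep{Tukey}. Projection depth \citep{Liu92, ZS, Zuo03} does so through the outlyingness of \citet{Stahel} and \citet{Donoho}, which is the largest standardized deviation of a point over all one-dimensional projections. With the median (Med) and the median absolute deviation (MAD) as location and scale, the deepest point is an affine equivariant estimator with breakdown point close to $1/2$.

Exact computation is difficult because the supremum runs over all directions. \citet{ZL} reduced it to finitely many directions in the plane. \citet{LZW} showed that in $\R^p$ a single list of direction vectors, for which they give the bound $O\big(\binom{n}{p}^2\big)$, works for every point $x$. The contours are therefore polyhedral and the median solves a linear program. \citet{LZ14, LZ15} carried this method out for $p>2$. All these algorithms begin by generating the list. Both \citet{LZW} and \citet{Liu17} observe that only a small part of it matters for a given contour, but they give no bound on that part. The halfspace median of a bivariate sample takes $O(n\log n)$ expected time \citep{Chan04}. For the projection median we know of no published algorithm that is subquadratic in the worst case.

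In this paper we ask how complex a contour really is, and whether the list can be avoided. The answer depends on whether the depth is below $1/2$. The table gives the results for bivariate data, without the factors polynomial in $\log n$ and the word length. No distributional assumption is made.

\begin{center}
\begin{tabular}{lll}
\toprule
 & $\alpha\ge 1/2$ & any fixed $\alpha<1/2$\\
\midrule
Edges of the $\alpha$-contour & at most $n^{3/2}$ & $n^2$ in the worst case\\
Time for the $\alpha$-contour & $n^{3/2}$ & $n^2$, optimal\\
Time to decide whether $PD(x)\ge\alpha$ & $n^{4/3}$ & $n^2$, 3SUM-hard\\
Time for a median known to have depth $\ge\alpha$ & $n^{4/3}$ & $n^2$, 3SUM-hard\\
\bottomrule
\end{tabular}
\end{center}

The exponent $4/3$ comes from the halving line problem. If the conjecture of \citet{ELSS} on that problem holds, the same algorithm finds the median in time $n^{1+o(1)}$. The left column is the usual case for the median. It covers, for example, large normal samples with any fraction below one quarter of arbitrary outliers. Even among samples whose median has depth above $0.99$, there are some for which every $x$-free list has $\Omega(n^2)$ members. So the speed-up cannot be obtained by generating the list faster.

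The threshold has a simple cause. The MAD is a median of quantities that depend on another median. When $\alpha\ge1/2$, the depth of a point can be tested by comparing two order statistics, neither of which depends on the other. Each is a level in an arrangement, and the known bounds for levels apply \citep{Dey, Chan05, MT}. Comparisons of levels also underlie the ham-sandwich algorithms of \citet{LMS}. The closest hardness results are those of \citet{Bernholt}, who treats projection depth with $p$ part of the input, and \citet{EHM}, who treat least median of squares. Our encoding of 3SUM by thin strips follows \citet{GO}.

Section \ref{sec:def} fixes the notation. Section \ref{sec:idea} shows how to separate the two medians, and Section \ref{sec:alg} derives the algorithms. Section \ref{sec:worst} constructs the samples showing that $1/2$ is sharp. Proofs are in the Appendix.

\section{Definition}\label{sec:def}

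Let $\X=\{X_1,\dots,X_n\}\subset\R^p$ with $p\ge2$ fixed, and put $k=\lfloor n/2\rfloor$. For a list $\phi$ of at least $n$ numbers, let $\phi_{[j]}$ be its $j$-th largest entry, and put
$$
M(\phi)=\phi_{[k+1]}\quad (n \text{ odd}),\qquad M(\phi)=\tfrac12(\phi_{[k]}+\phi_{[k+1]})\quad (n\text{ even}).
$$
For $u\ne0$ write $Z_i=u^\top X_i$. Then $\Med(u)=M(Z_1,\dots,Z_n)$ and $\MAD(u)=M(D)$, where $D$ is the list of the $2n$ signed deviations
$$
D_{i\sigma}=\sigma\,(Z_i-\Med(u)),\qquad 1\le i\le n,\ \sigma=\pm1 .
$$
We assume that $\MAD(u)>0$ for all $u\neq0$, as is the case for $n\ge 2p$ points in general position. The outlyingness and the projection depth of $x$ are
$$
O(x,\X)=\sup_{u\ne0}Q(u,x),\qquad Q(u,x)=\frac{u^\top x-\Med(u)}{\MAD(u)},\qquad PD(x)=\frac1{1+O(x,\X)}.
$$
A projection median $PM(\X)$ is a maximizer of $PD$, and $\alpha^*$ is its depth. For $0<\alpha<1$ put
$$
\beta=1/\alpha-1,\qquad h_\beta(u)=\Med(u)+\beta\,\MAD(u).
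$$
The contour $PC(\alpha,\X)$ is the boundary of the region
\begin{equation}\label{region}
\{x: PD(x)\ge\alpha\}=\{x:\ u^\top x\le h_\beta(u)\text{ for all }u\}.
\end{equation}
Note that $\alpha\ge1/2$ means $\beta\le1$.

In statements about running time, the data, $x$ and $\alpha$ are given by rationals of at most $L$ bits, where $L\ge\log n$. Time $\tO(T)$ means $T\cdot L^{O(1)}$ bit operations. All algorithms are deterministic and return exact rational answers.

It is enough to take $u$ on the boundary of the cube $[-1,1]^p$. The functions Med and MAD are continuous and piecewise linear, and each linear piece is determined by at most four observations. Hence \eqref{region} is defined by finitely many direction vectors of $O(L)$ bits, which depend on neither $x$ nor $\beta$. This is the $x$-free property of \citet{LZW}. We use the existence of these vectors but never list them.

A \emph{level} of a family of functions of one variable is the graph of their $j$-th largest value, for a fixed $j$. Let $\kappa(n)$ be the largest number of vertices of a level of at most $2n$ lines. We use three known facts.
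\begin{itemize}
\item[(F1)] $\kappa(n)=O(n^{4/3})$ \citep{Dey}.
\item[(F2)] A level of $n$ continuous functions whose graphs pairwise meet at most twice has $O(n^{3/2}\log^2 n)$ vertices \citep{Chan05, MT}.
\item[(F3)] The upper or lower envelope of $N$ arcs of such graphs, in particular of $N$ line segments, has $O(N\log N)$ pieces. For segments it can be computed with $O(N\log^2N)$ arithmetic operations \citep{SA}.
\end{itemize}

\section{The main idea}\label{sec:idea}

By \eqref{region}, the basic task is to compare $h_\beta(u)$ with a number $y$. Put $s=(y-\Med(u))/\beta$, so that
$$
h_\beta(u)-y=\beta\,(M(D)-s).
$$
Every entry of $D$ moves when the median moves, which makes the order of $D$ expensive to follow as $u$ turns. However, substituting $\Med(u)=y-\beta s$ gives, for $\beta\ne1$,
\begin{equation}\label{key}
D_{i\sigma}-s=(1-\sigma\beta)\,(E_{i\sigma}-s),\qquad E_{i\sigma}=\frac{\sigma(Z_i-y)}{1-\sigma\beta}.
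\end{equation}
The list $E$ does not involve the median. If $\beta<1$, both factors $1\pm\beta$ are positive. Then $D_{i\sigma}$ and $E_{i\sigma}$ lie on the same side of $s$, wherever the median is. The following lemma shows that this is all the information needed.

For a set $J$ of $k$ indices of a list $\phi$, put
$$
M_J(\phi)=\max_{b\notin J}\phi_b\quad(n\text{ odd}),\qquad M_J(\phi)=\tfrac12\Big(\min_{a\in J}\phi_a+\max_{b\notin J}\phi_b\Big)\quad(n\text{ even}).
$$
Call $J$ \emph{admissible} for $(\phi,w)$ if $\sgn(\phi_a-w)\ge\sgn(\phi_b-w)$ for all $a\in J$ and $b\notin J$.
\bigskip

\textbf{Lemma 1.} If $J$ is admissible for $(\phi,w)$, then $\sgn(M(\phi)-w)=\sgn(M_J(\phi)-w)$.
\bigskip

For $\beta<1$, the indices of the $k$ largest entries of $E$ are admissible for $(D,s)$. So we may follow one level of $E$, and the median of $Z$ separately, in place of the MAD.

Now let $p=2$, and parametrize a side of the square by $t\in[-1,1]$, for example as $u=(t,1)$. Each $Z_i$ becomes a linear function of $t$. Testing a point $x$ amounts to comparing $h_\beta(t)$ with the linear function $y(t)=u^\top x$. To treat a whole contour we allow $y$ to be convex.
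\bigskip

\textbf{Proposition 1.} Let $\beta>0$, $\beta\ne1$, and let $y$ be convex and piecewise linear on $[-1,1]$. There is a piecewise linear function $\tilde h$, possibly discontinuous, such that
$$
\sgn(\tilde h(t)-y(t))=\sgn(h_\beta(t)-y(t))\quad\text{for all }t\in[-1,1].
$$
It has at most $N$ pieces, some of which may be single points, where
$$
N=\begin{cases}
O(\kappa(n)\log n) & \text{if $\beta<1$ and $y$ is linear},\\
O(n^{3/2}\log^3 n) & \text{if }\beta<1,\\
O(n^{2}\log^2 n) & \text{if }\beta>1.
\end{cases}
$$
If $y$ has $r$ pieces with coefficients of $L^{O(1)}$ bits, then $\tilde h$ can be computed in time $\tO(N+r)$.
\bigskip

\textbf{Remark 1.} The interval with center $y-\beta s$ and radius $s$ is $[y-(1+\beta)s,\ y+(1-\beta)s]$. These intervals are nested as $s\ge0$ grows if and only if $\beta\le1$. This is the geometric meaning of the threshold.

\section{Exact computation of $PM(\X)$ and $PC(\alpha,\X)$}\label{sec:alg}

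As in \citet{LZW}, the median solves the linear program
\begin{equation}\label{LP}
\min_{x,\ \beta\ge0}\ \beta\qquad\text{subject to}\qquad u^\top x\le\Med(u)+\beta\,\MAD(u)\ \text{ for all }u .
\end{equation}
Given $(x,\beta)$, Proposition 1 with linear $y$ finds a violated constraint or shows that there is none. This is enough to solve \eqref{LP} without writing it down. If we add the constraint $\beta\le1$, only the cheap case of the test is ever called.

For a contour, let $f$ be the greatest convex minorant of $h_\beta$ on a side of the square. A linear function lies below $h_\beta$ if and only if it does so at the vertices of $f$. So these vertices supply all the edges. We have $h_\beta=f$ at each vertex. Hence Proposition 1 with $y=f$ places every vertex on the graph of $\tilde h$. A line contains at most two vertices of $f$, so there are at most $2N$ of them. To compute them, we apply Proposition 1 to a short sequence of convex approximations of $f$. This leads to the following result.
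\bigskip

\textbf{Theorem 1.} Let $p=2$.
\begin{itemize}
\item[(a)] In time $\tO(\kappa(n))$, and hence in time $\tO(n^{4/3})$, one can compute $\alpha^*$ and $PM(\X)$ or find that $\alpha^*<1/2$. In the same time one can compute $PD(x)$ for a given $x$ or find that $PD(x)<1/2$.
\item[(b)] For $\alpha\ge1/2$, the contour $PC(\alpha,\X)$ has $O(n^{3/2}\log^3n)$ edges and can be computed in time $\tO(n^{3/2})$.
\item[(c)] With no restriction on the depth, a contour has $O(n^2\log^2n)$ edges, and each of these tasks takes time $\tO(n^2)$.
\end{itemize}

Identity \eqref{key} holds in every dimension. Let $n$ be odd and $0<\beta<1$. Call the $n$ numbers $(u^\top x-Z_i)/\beta$ red, and the $2n$ numbers $E_{i\sigma}$ with $y=u^\top x$ blue. The $(k+1)$-th largest red number is $s$. By \eqref{key}, the constraint in direction $u$ is violated if and only if $s>E_{[k+1]}$. In the absence of ties, this says that \emph{the $n$ largest of the $3n$ numbers have a red majority}. All $3n$ numbers are linear in $u$. So it suffices to inspect one level of an arrangement of $3n$ hyperplanes, rather than all of its $O(n^p)$ cells.
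\bigskip

\textbf{Theorem 2.} For each $p\ge3$ there is $\eps_p>0$ such that, for odd $n$, the tasks of Theorem 1(a) can be done in $\R^p$ in time $\tO(n^{p-\eps_p})$.
\bigskip

The condition $\alpha^*\ge1/2$ is mild. Every example in \citet{LZW} has $\alpha^*\ge0.7$. The condition also survives arbitrary contamination of standard models.
\bigskip

\textbf{Proposition 2.} Suppose that $\lfloor\eps n\rfloor$ observations are arbitrary and the others are an independent sample from $F$. Assume either that
\begin{itemize}
\item[(a)] $F$ is centrally symmetric, its projections have unimodal densities, and $\eps<1/4$; or that
\item[(b)] $F$ has a log-concave density and $\eps\le0.08$.
\end{itemize}
Then $\alpha^*\ge1/2$ with probability tending to one.
\bigskip

\textbf{Remark 2.} We do not claim that the exponents $4/3$ and $3/2$ are optimal, and we leave the case of even $n$ in Theorem 2 open. The bounds are asymptotic, and no implementation is reported here.

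\section{Worst-case analysis}\label{sec:worst}

Throughout this section $\alpha<1/2$ is fixed, so $\beta>1$. The two factors in \eqref{key} now have opposite signs. As the median rises, it can therefore pass in and out of the violating range many times. We first build configurations of lines that exploit this, and then place them inside a sample.

\subsection{Two configurations of lines}

A \emph{configuration} consists of lists $A,B,C$ of linear functions of $t$, with $|A|$ odd, and a rank $l\le|B|+|C|$. Let $m(t)$ be the median of $A$. Let $S(t)$ be the $l$-th smallest of the numbers $b(t)-m(t)$ and $m(t)-c(t)$, for $b\in B$ and $c\in C$. Put $H=m+\beta S$. Given $y$, define
$$
\hat b=\frac{\beta b-y}{\beta-1},\qquad \hat c=\frac{\beta c+y}{\beta+1}.
$$
Comparing each of the numbers above with $(y-m)/\beta$ gives
\begin{equation}\label{count}
H<y\iff \#\{b:\hat b<m\}+\#\{c:\hat c>m\}\ge l .
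\end{equation}
The same equivalence holds with the three strict inequalities made weak.
\medskip

\textbf{Example 1.} Let $q\ge2$ be an integer, let $t\in[3/4,\,q+1/4]$, and let $y(t)=t^2$. Put
$$
\lambda=\frac1{\beta-1},\qquad \eta=\frac1{10q},\qquad \nu=\lambda+\frac{(1+\eta)^2}{\beta+1}.
$$
For a sufficiently large $K$, introduce coordinates $(\xi,\zeta)$ in the $(t,m)$-plane by
$$
t=\xi+\eta\zeta,\qquad m=(K+\nu\xi)\zeta-\lambda\xi^2 .
$$
The curve $\xi=i$ is a line $a_i$. The curve $\zeta=j$ is a parabola with leading coefficient $-\lambda$, so it is $\hat b_j$ for a linear function $b_j$. The curve $\zeta-\xi=j$ is a parabola with leading coefficient $1/(\beta+1)$, so it is $\hat c_j$ for a linear function $c_j$. With $\Lambda$ sufficiently large compared with $K$, take
\begin{align*}
A&=\{a_1,\dots,a_q\}\cup\{K/2,\ (q+\tfrac12)K\}\cup\{-\Lambda(t-i-\tfrac12):1\le i<q\},\\
B&=\{b_1,\dots,b_q\},\\
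C&=\{c_{-q},\dots,c_q\}\cup\{-\Lambda(t-i-\tfrac14):1\le i<q\},
\end{align*}
and $l=2q+1$. We prove in the Appendix that
\begin{equation}\label{ex1}
H(t)\ge t^2,\ \text{ with equality at the $q^2$ points } t=i+\eta j,\quad 1\le i,j\le q .
\end{equation}

\textbf{Example 2.} In the problem 3SUM we are given sets $V_1,V_2,V_3$ of at most $q$ integers in $[-w,w]$, where $w=q^{O(1)}$. The question is whether $v_1=v_2+v_3$ for some $v_j\in V_j$. After adding a dummy element and enlarging $w$, we may assume that $|V_1|$ is odd. Let its elements be $t_1<t_2<\cdots$, and let $A$ consist of the lines $(-1)^i\,32(w+1)(t-t_i)$.

For each of the lines $\ell(t)=t/2-v_2$ and $\ell(t)=v_3-t/2$, with $v_2\in V_2$ and $v_3\in V_3$, put one function in $B$ and one in $C$. Choose them so that $\hat b=\ell-1/8$ and $\hat c=\ell+1/8$ when $y=0$. Let $l=|V_2|+|V_3|+2$ and $y_0=(\beta-1)/16$. Then
\begin{equation}\label{ex2}
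\begin{cases}
H(t)\ge y_0\text{ for all }t, & \text{if there is no solution},\\
H(t)<-y_0\text{ for some }|t|\le w+1, & \text{if there is a solution}.
\end{cases}
\end{equation}

\subsection{Placing a configuration in a sample}

Put $\tau=\min\{1/2,(2\beta-1)/4\}$, so that $\tau>1/4$ and $3/4+\tau<\beta$. Let $\W$ be the cone of positive multiples of $(t,1)$ with $|t|\le\tau$. By an affine change of $t$, map the interval of a configuration onto $[-\tau,\tau]$. In Example 2 the interval to be mapped is $|t|\le4(w+1)$.

Let $g$ be the smallest odd integer above $2(|A|+|B|+|C|)$. By adding sufficiently high and low constant functions to the lists, we can arrange that $|A|=|B|=|C|=g$ and $l=(g+1)/2$, without changing $H$ on $[-\tau,\tau]$.

We use two base samples.
\begin{itemize}
\item \emph{Base I} has $g$ copies of each of the eleven points $(0,-\beta)$, $(0,-\beta\pm1)$, $(\pm1,-\beta\pm3/4)$ and $(\pm1,-\beta\pm3)$.
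\item Put $\gamma=2\beta+3/2$, $e_1=(0,-1)$ and $e_{2},e_3=(\pm1/\gamma,1/2)$. For $j=1,2,3$, \emph{Base II} has $g$ copies of each of $(\beta-1)e_j$, $\beta e_j$ and $(\beta+1)e_j$, and $6g$ copies of $-\gamma e_j$.
\end{itemize}
Since $e_1+e_2+e_3=0$, Base II is invariant under the linear map that permutes the $e_j$ cyclically. Let $\W'$ and $\W''$ be the images of $\W$ under the induced action on direction vectors. In both bases, Med and MAD do not depend on $g$.

To \emph{plant} a configuration, identify a linear function $a^{(1)}t+a^{(2)}$ with the vector $(a^{(1)},a^{(2)})$. For a small $\eps>0$, replace the copies of $(0,-\beta)$, $(0,-\beta+1)$ and $(0,-\beta-1)$ by the points
$$
(0,-\beta)+\eps a,\qquad (0,-\beta+1)+\eps b,\qquad (0,-\beta-1)+\eps c,
$$
where $a\in A$, $b\in B$ and $c\in C$.
\bigskip

\textbf{Proposition 3.}
\begin{itemize}
\item[(a)] Both bases have $\MAD(u)>0$ for $u\ne0$. Moreover $h_\beta(u)>0$ for all nonzero $u$ outside the interior of $\W$ in Base I, and outside the interior of $\W\cup\W'\cup\W''$ in Base II.
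\item[(b)] Suppose that the displacements are smaller than a constant depending only on $\beta$. Then the planted sample satisfies $h_\beta((t,1))\ge\eps H(t)$ for $|t|\le\tau$, with equality for $|t|\le\tau/4$. In Base II, planting does not change Med or MAD on $\W'\cup\W''$.
\end{itemize}

Planting the two examples shows that parts (a) and (b) of Theorem 1 stop at the right level.
\bigskip

\textbf{Theorem 3.} Fix $\alpha\in(0,1/2)$.
\begin{itemize}
\item[(a)] For arbitrarily large $n$ there is a bivariate sample in general position, with $\alpha^*>0.99$, whose $\alpha$-contour has $\Omega(n^2)$ edges.
\item[(b)] Let $\alpha$ be rational. Then 3SUM reduces in time $\tO(q)$ to one instance of either of the following problems, for a bivariate sample in general position with $n=O(q)$ and $L=O(\log q)$:
\begin{itemize}
\item[(i)] decide whether $PD(0)\ge\alpha$;
\item[(ii)] compute the point $PM(\X)$, given that $\alpha^*$ lies in any fixed neighborhood of $\alpha$.
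\end{itemize}
\end{itemize}

Thus Theorem 1(b) fails, unconditionally, at every level below $1/2$. An extension of Theorem 1(a) to any such level would solve 3SUM in time $\tO(q^{4/3})$.

\section*{Appendix \ {\sc Proofs of main results}}

\textbf{Proof of Lemma 1.} If more than $k$ entries exceed $w$, then all members of $J$ and at least one non-member exceed $w$. So both $M$ and $M_J$ exceed $w$. If fewer than $k$ entries are at least $w$, then all non-members and at least one member are below $w$. So both $M$ and $M_J$ are below $w$. In the remaining case all members are at least $w$ and all non-members are at most $w$. Then $J$ indexes $k$ largest entries, and $M_J=M$. \hfill$\Box$
\bigskip

\textbf{Proof of Proposition 1.} Suppose we know a set $J(t)$ that is admissible for $(D(t),s(t))$ at each $t$ and undergoes $N_0$ exchanges in total. Put $\tilde h=\Med+\beta M_J(D)$. By Lemma 1, $\tilde h-y$ has the required sign.

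For $\sigma=\pm1$, the functions
$$
\max\{\sigma Z_i:(i,\sigma)\notin J\}\qquad\text{and}\qquad \min\{\sigma Z_i:(i,\sigma)\in J\}
$$
are envelopes of $O(N_0+n)$ segments. The function Med has $O(\kappa(n))$ pieces. On an interval where Med and these four envelopes are linear or absent, $\tilde h$ has $O(1)$ pieces. By (F3),
$$
N=O\big((N_0+n)\log (N_0+n)+\kappa(n)\big).
$$
Once $J(t)$ and Med are known, $\tilde h$ can be computed in time $\tO(N)$. It remains to find them.

\emph{Case $\beta<1$.} Let $J(t)$ index the $k$ largest of the functions $E_{i\sigma}(t)$. It is admissible by \eqref{key}. The difference of two of these functions is linear if they have the same $\sigma$, and $E_{i,1}-E_{j,-1}$ is concave. Break ties by adding generic infinitesimal constants. Then any two graphs meet at most twice, and the resulting set still indexes $k$ largest entries of the unperturbed list. By (F2), $N_0=O(n^{3/2}\log^2n)$. If $y$ is linear, all the graphs are lines and $N_0\le\kappa(n)$.

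To compute $J(t)$, sweep $t$ with a kinetic tournament \citep{BGH}. Each node of a balanced binary tree on the $2n$ functions stores the lowest member and the highest non-member of $J$ among its leaves. An exchange occurs when the two functions at the root cross. The functions stored at a node trace envelopes of arcs. By (F3), they change $O((N_0+n)\log^2n)$ times over the whole tree. Each crossing time is found by binary search among the pieces of $y$. The same sweep applied to the lines $Z_i$ computes Med.

\emph{Case $\beta>1$.} For any list $\phi$ and number $w$, order the entries by decreasing $\sgn(\phi_a-w)$, break ties by index, and take the first $k$. This set is admissible, and a change of one sign alters it by at most one exchange. So it suffices to find the sign changes of the functions $D_{i\sigma}-s$. We have
$$
\beta(D_{i\sigma}-s)=(1-\sigma\beta)(\Med-w_{i\sigma}),\qquad w_{i\sigma}=\frac{y-\sigma\beta Z_i}{1-\sigma\beta}.
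$$
Fix $(i,\sigma)$. The function $w_{i\sigma}$ is convex or concave, so each $Z_a-w_{i\sigma}$ changes sign $O(1)$ times. Apply Lemma 1 and (F3) to $(Z,w_{i\sigma})$. They give a function with $O(n\log n)$ linear pieces that lies on the same side of $w_{i\sigma}$ as Med. Hence $D_{i\sigma}-s$ changes sign $O(n\log n)$ times, and binary search finds these changes in time $\tO(n)$. Summing over $(i,\sigma)$ gives $N_0=O(n^2\log n)$. \hfill$\Box$
\bigskip

\textbf{Proof of Theorem 1.} \emph{Median and depth.} The feasible set of \eqref{LP} is defined by finitely many inequalities of $O(L)$ bits. By \citet[Theorem 6.4.9]{GLS}, a linear program over such a set in fixed dimension can be solved exactly, or found infeasible, with $L^{O(1)}$ calls to a separation routine. The queries have $L^{O(1)}$ bits.

For a query $(x,\beta)$ with $\beta\notin\{0,1\}$, apply Proposition 1 with $y=u^\top x$ on each side of the square. If it reveals a violated direction $u$, compute $\Med(u)$ and $\MAD(u)$ and return that constraint.

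For $\beta\in\{0,1\}$, note that the minimum of $h_\beta-y$ is either nonnegative or at most $-\delta$, for a known $\delta=2^{-L^{O(1)}}$. Choose $\beta'\in(0,1)$ so close to $\beta$ that $|h_{\beta'}-h_\beta|\le\delta/4$, and compare $h_{\beta'}$ with $y-\delta/2$. The new test has a violated direction if and only if the original one does. Any such direction is also violated in the original test.

Adding the constraint $\beta\le1$ to \eqref{LP} now gives the first claim of (a). Fixing $x$ as well gives the second. Without the constraint $\beta\le1$ we get the corresponding claims of (c).

\emph{Contours for $\beta\ne1$.} The bound of $2N$ vertices for $f$ was proved in Section \ref{sec:alg}. To find the vertices we refine chords, as in the sandwich algorithm \citep{Rote}, but treat all chords in one sweep.

Keep a set $T$ of known vertices of $f$, starting with the two endpoints. For each interval $I$ between consecutive members of $T$, let $\ell_I$ be the line through them and put $d_I=\max_I(\ell_I-h_\beta)\ge0$. For trial values $d_I'\ge0$, the function
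$$
y=\max_I\,(\ell_I-d_I')
$$
is convex. Outside $I$ we have $\ell_I\le f\le h_\beta$. Therefore $h_\beta<y$ somewhere on $I$ if and only if $d_I'<d_I$. One application of Proposition 1 thus performs a bisection step for all the $d_I$ together.

Each $d_I$ is a rational of $O(L)$ bits. So $O(L)$ steps, followed by rounding with continued fractions, determine all of them. One more application with $d_I'=d_I$ finds, in each $I$ with $d_I>0$, the leftmost point at which $h_\beta=\ell_I-d_I$. This point is a new vertex of $f$, and we add it to $T$.

Over $I$, the region between $\ell_I$ and $f$ has area at most $|I|d_I$. The new vertex removes a triangle of area $|I|d_I/2$. So every round at least halves the total area between the chords and $f$. This area starts below $2^{O(L)}$, and it is at least $2^{-O(L)}$ while a vertex is missing. Hence $O(L)$ rounds suffice. Finally, intersect the $O(N)$ halfplanes obtained from the four sides.

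\emph{Contours for $\beta=1$.} Every interior vertex of $f$ lies over a breakpoint of Med or MAD, and these breakpoints do not depend on $\beta$. Being a vertex is a system of strict inequalities, linear in $\beta$, with coefficients of $O(L)$ bits. So a breakpoint that gives a vertex for $\beta=1$ also gives one for $\beta'=1-2^{-CL}$, where $C$ is a large constant. Compute the vertices for $\beta'$, recover the values of $h_1$ there by rounding, and intersect the halfplanes. For real data, any $\beta'<1$ close enough to $1$ gives the bound on the number of edges. \hfill$\Box$
\bigskip

\textbf{Proof of Theorem 2.} As in the previous proof, it is enough to give a separation routine for $0<\beta<1$ and affine $y$, on one facet $U$ of the cube. The maximum of $s-E_{[k+1]}$ over $U$ is either nonpositive or at least a known $\delta=2^{-L^{O(1)}}$.

Lower the red functions by $\delta/2$. Then add $\delta'(i,i^2,\dots,i^p)$ to the coefficients of the $i$-th function, the last coordinate being the constant term. For a suitable $\delta'=2^{-L^{O(1)}}$, this changes the values on $U$ by less than $\delta/8$ and puts the $3n$ graphs in general position in $\R^p$. We must find, in a sufficiently tall box over $U$, a cell that has exactly $n$ graphs above it, with a red majority among them. Any point of such a cell gives a direction with $s-E_{[k+1]}>\delta/4$. This direction can be rounded to $L^{O(1)}$ bits.

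First we count the vertices that have between $n-N$ and $n+N$ graphs above them, for $N\ge1$. Suppose there are $\theta\binom{3n}{p}$ of them. By duality, they correspond to $(p-1)$-simplices spanned by $3n$ points. Project these simplices vertically to $\R^{p-1}$. The point selection theorem \citep[Theorem 9.2.1 and Lemma 9.1.2]{Matousek}, due to \citet{ABFK}, gives a point interior to at least $c\,\theta^{1/\omega}n^p-O(n^{p-1})$ of the projections. Here $c>0$ and $0<\omega\le1/2$ depend only on $p$. On the other hand, for each $i$, a vertical line crosses $O(n^{p-1})$ of the simplices that have exactly $i$ points above them \citep{Welzl}. Hence
\begin{equation}\label{band}
\theta=O\big((N/n)^{\omega}\big).
\end{equation}

Next we use the refinement step of \citet{Chazelle}. Let $\rho$ be a large constant. Suppose that the interior of a simplex is crossed by at most $N$ hyperplanes and contains $v$ of their vertices. With $O(N)$ arithmetic operations, the simplex can be cut into at most
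$$
C_p\big((\rho\log\rho)^{p-1}+v\,(\rho\log\rho/N)^p\big)
$$
simplices, each crossed by at most $N/\rho$ hyperplanes.

Start from a triangulation of the box and repeat this step. At stage $j$, each simplex is crossed by at most $N_j=3n\rho^{-j}$ graphs. Record the numbers of red and blue graphs passing above it, and discard the simplex unless their sum lies in $[n-N_j,n]$. Let $G_j$ be the number of simplices kept. By \eqref{band}, they contain $O(n^p\rho^{-j\omega})$ vertices in total, so
$$
G_{j+1}\le C_p(\rho\log\rho)^{p-1}G_j+O(\rho^{j(p-\omega)}).
$$
For large $\rho$ this gives $G_j=O(\rho^{j(p-\omega)})$. When $N_j<1$, the remaining simplices cover the cells with $n$ graphs above them, and we read off their red counts.

The number of arithmetic operations is $\sum_jO(G_jN_j)=O(n^{p-\omega})$. At each stage the bit lengths grow by a factor depending only on $p$, which costs a further factor $n^{O(1/\log\rho)}$. For large $\rho$ we may therefore take $\eps_p=\omega/2$. \hfill$\Box$
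\bigskip

\textbf{Proof of Proposition 2.} Put the origin at the center of $F$ in (a) and at its mean in (b). If $PD(0)<1/2$, some $u$ has $m=\Med(u)>\MAD(u)$. Then at least half of the projections lie in $(0,2m)$, and at most half lie below $m$. Let $G$ be the distribution function of the projection of $F$ on $u$. The uniform law of large numbers for halfspaces gives
$$
(1-\eps)G(m)\le\tfrac12+o(1),\qquad \tfrac12\le\eps+(1-\eps)\big(G(2m)-G(0)\big)+o(1).
$$
In (a) we have $G(2m)-G(0)\le2G(m)-1$. This yields $1/2\le2\eps+o(1)$, a contradiction.

In (b), $G$ is log-concave and $G(0)\ge1/e$ \citep{LV}. So $G(2m)\le G(m)^2/G(0)\le eG(m)^2$, and
$$
\frac12\le\eps+\frac{e}{4(1-\eps)}-\frac{1-\eps}{e}+o(1)\le0.49+o(1).
$$
This is again a contradiction. \hfill$\Box$
\bigskip

\textbf{Proof of \eqref{ex1}.} As $K\to\infty$, the function $m/K$ tends to $\zeta$, together with its first derivatives, on bounded sets of $(\xi,\zeta)$. So for large $K$ and fixed $t$, increasing $m$ increases $\zeta$ and $\zeta-\xi$ and decreases $\xi$.

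Consider the band between the two constant functions of $A$. In it $0<\zeta<q+1$ and $-q<\zeta-\xi<q+1$. On its upper side $|\zeta-q-1/2|<1/10$. The line $a_i$ crosses the band upward within $i<t<i+1/5$, and the $i$-th steep line of $A$ crosses it downward near $t=i+1/2$. Thus the graph of $m(t)$ starts on the lower side, climbs along $a_1$, and follows the upper side. It drops back near $t=3/2$, climbs along $a_2$, and so on.

At a point of this graph, let $q-i$ be the number of steep members $c$ of $C$ with $\hat c>m$. Then $1\le i\le q$, and $t\le i+3/10$ if $\Lambda$ is large. The count in \eqref{count} equals
$$
(\lceil\zeta\rceil-1)+(q-\lfloor\zeta-\xi\rfloor)+(q-i).
$$
We claim that $\lceil\zeta\rceil-\lfloor\zeta-\xi\rfloor\le i+1$. The left side is an integer smaller than $\xi+2$, which proves the claim when $\xi\le i$. If $\xi>i$, the point lies below $a_i$. Since $t\le i+3/10$, it is then on the upper side of the band. So $\lceil\zeta\rceil=q+1$ and $\zeta-\xi\ge\zeta-t>q-i$, and the claim holds again. The count is therefore at most $2q<l$, and $H(t)\ge t^2$.

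For integers $1\le i,j\le q$, the point $(\xi,\zeta)=(i,j)$ lies on the graph of $m(t)$. The count with weak inequalities there is
$$
j+(q-(j-i)+1)+(q-i)=2q+1=l .
$$
Hence $H(t)\le t^2$ at $t=i+\eta j$. \hfill$\Box$
\bigskip

\textbf{Proof of \eqref{ex2}.} Suppose $t_i$ is the element of $V_1$ nearest to $t$. The $i$-th line of $A$ then has the smallest absolute value at $t$, and the other lines are half positive and half negative. So $m(t)=(-1)^i\,32(w+1)(t-t_i)$.

Take $y=\pm y_0$. Each pair $\hat b,\hat c$ bounds an open strip extending between $1/16$ and $3/16$ on either side of its line $\ell$. The pair contributes $2$ to the count in \eqref{count} if $(t,m(t))$ lies in the strip, and $1$ otherwise. Parallel strips are disjoint. Hence $H(t)<y$ if and only if $(t,m(t))$ lies in the strip of some $v_2$ and in that of some $v_3$.

In that case $|t-v_2-v_3|<3/8$ and $|m(t)|\le w+1$. The second inequality gives $|t-t_i|\le1/32$, and so $t_i=v_2+v_3$. Conversely, suppose $t_i=v_2+v_3$. Then $m(t)=(v_3-v_2)/2$ for some $t$ with $|t-t_i|\le1/32$. This point is within $1/64$ of both central lines, so it lies in both strips. \hfill$\Box$
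\bigskip

\textbf{Proof of Proposition 3.} (a) Base I is symmetric about $(0,-\beta)$, so $h_\beta(u)=\beta(\MAD(u)-u_2)$. For $u=(t,1)$, the absolute deviations are $0$ with multiplicity $g$, and $1$, $|3/4\pm t|$, $|3\pm t|$ with multiplicity $2g$ each. If $|t|\le1/4$, the MAD is $1$. If $|t|>1/4$, at most one of the last four values is at most $1$, so the MAD exceeds $1$. Also $\MAD((1,0))=1$. The claim for Base I follows.

In Base II, a line contains at most $12g$ of the $27g$ points, so $\MAD>0$. Suppose $h_\beta(u)\le0$. Since $\beta>1$, the interval $I=[\Med-\MAD,\ \Med+\MAD]$ consists of negative numbers. It contains more than $13.5g$ projections. An index $j$ contributes $3g$ negative projections if $u^\top e_j<0$, and $6g$ if $u^\top e_j>0$. So two of these three products are positive.

By symmetry and scaling, we may assume that $u^\top e_1=-1$, that is, $u=(t,1)$. There are then $15g$ negative projections, so $I$ contains both values $-\beta-3/4\pm t$ of multiplicity $6g$. At least $14g$ projections are at least $-\beta$, so $\Med\ge-\beta$. Hence $\MAD\ge3/4+|t|$, and $0\ge h_\beta(u)\ge\beta(|t|-1/4)$. Thus $|t|\le1/4<\tau$.

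(b) Let $u=(t,1)$ with $|t|\le\tau$. In either base, the points that are not moved project at least $1/4$ away from $-\beta$, with equally many on each side. So $\Med(u)=-\beta+\eps m(t)$.

Up to the size of the displacements, half of the unmoved points have absolute deviation at most $3/4+|t|$. The other half have absolute deviation at least $\min\{\beta,5/2\}>1$. The points of $A$ have deviations near $0$. Those of $B$ and $C$ have absolute deviations $1+\eps(b-m)$ and $1+\eps(m-c)$. Since $l=(g+1)/2$, we get $\MAD(u)\ge1+\eps S(t)$, with equality for $|t|\le1/8$. This proves the first claim.

In Base II before planting, for these $u$, the points on the positive rays of $e_2$ and $e_3$ lie more than $\beta$ above the median. Also $\MAD\le\max\{1,3/4+\tau\}<\beta$. Small displacements of these points therefore change neither Med nor MAD on $\W$. By symmetry, this is the second claim. \hfill$\Box$
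\bigskip

\textbf{Proof of Theorem 3.} If each observation moves by at most $\delta$, then Med and MAD change by at most $2\delta$ on unit vectors. So the strict inequalities in Proposition 3(a) persist after planting, with a margin depending only on $\beta$, provided that the displacements are small.

(a) Plant Example 1 in Base I, so that $n=11g=O(q)$. After the change of variable, $H$ lies above a strictly convex parabola and touches it at $\Omega(q^2)$ points $t_0$ with $|t_0|\le\tau/4$. Let $\ell$ be the tangent to the parabola at such a point, regarded as a vector, and let $x=\eps\ell$.

For small $\eps$, Proposition 3 shows that $u^\top x\le h_\beta(u)$ for all $u\ne0$, with equality only for the positive multiples of $(t_0,1)$. The region \eqref{region} is defined by finitely many of these constraints. Hence $x$ is interior to an edge with normal $(t_0,1)$, and the contour has $\Omega(q^2)$ edges. Moreover $PD((0,-\beta))\to1$ as $\eps\to0$.

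Finally, perturb the sample into general position. The region contains a point satisfying all constraints strictly, so it varies continuously with the data. A limit of convex polygons with at most $N$ edges has at most $N$ edges. So a sufficiently small perturbation does not reduce the number of edges.

(b) Plant Example 2 with $\eps=q^{-C}$ for a large constant $C$. All coordinates have $O(\log q)$ bits. In Base I, \eqref{ex2} and Proposition 3 show that $O(0,\X)<\beta$ if there is no solution, and $O(0,\X)>\beta$ if there is one. In both cases the margin is at least a constant times $\eps$. This gives (i).

For (ii), use Base II. By Proposition 3 and symmetry, $h_\beta\ge0$ on $\W'\cup\W''$, with equality at the central directions $u'$ and $u''$ of these cones. Every vector in the two cones has a negative second coordinate. So if there is no solution, the point $(0,\eps y_0/2)$ satisfies all constraints strictly. If there is a solution, then $h_\beta(u)<-\eps y_0$ for some $u=(t,1)$ with $|t|\le1/8$. The vectors $u$ and $u',u''=(\pm3\gamma/4,-1/2)$ have a vanishing positive combination. Hence every $x$ violates one of their three constraints. Thus $\min_xO(x,\X)$ is below $\beta$ in the first case and above $\beta$ in the second, again by at least a constant times $\eps$.

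It remains to read this minimum off the point $x^*=PM(\X)$. Let $\delta$ be the largest displacement. In the base sample the outlyingness equals $\beta$ at the origin. By the three central directions, it is at least $\beta+c\|x\|$ for some $c>0$. Planting changes $Q(u,x)$ by $O(\delta(1+\|x\|))$. Hence $\|x^*\|=O(\delta)$ and $\alpha^*=\alpha+O(\delta)$, and every direction attaining $O(x^*,\X)$ lies in $\W\cup\W'\cup\W''$.

These directions cannot all lie in $\W$, since moving $x^*$ downward would then reduce its outlyingness. So $O(x^*,\X)$ is the maximum of $Q(u,x^*)$ over $\W'\cup\W''$. On these cones, Med and MAD are those of a fixed sample of $27$ points. The maximum can therefore be computed with $O(1)$ arithmetic operations.

To obtain general position in (i) and (ii), move the $i$-th point by $\delta'(i,i^2)$, where $\delta'=q^{-C'}$. The determinant of any three points is a quadratic in $\delta'$ with nonzero leading coefficient and coefficients of $O(\log q)$ bits. It does not vanish when $C'$ is large. For large $C'$, the resulting errors in the values compared with $\beta$ are also smaller than the margins above. \hfill$\Box$

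\end{document}
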